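# The fine-grained complexity of the Knapsack Game

Claude

*Autonomous unpublished manuscript*

**Abstract**

Blair's Knapsack Game with $n$ numbers and target $u$ can be solved in time $O(nu)$, or in time $2^{n/2}$ up to a polynomial factor. We show that both bounds are essentially optimal, under assumptions about satisfiability. The bound $2^{n/2}$ is optimal already for two players, unless formulas with $N$ variables and size $N^2/\log^5 N$ can be tested exponentially faster than by exhaustive search. The bound $nu$ is optimal when the number of players is part of the input, unless arbitrary circuits can be tested exponentially faster.

## 1 Introduction

Jeroslow [12] proved that multi-level linear programs are hard for successive levels of the polynomial-time hierarchy, and matching upper bounds are now known [17]. Blair [5] gave a short hardness proof whose programs encode the following game.

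> **THE KNAPSACK GAME:** Natural numbers $a_1,\dots,a_n$ are divided among $L$ players, and a target $u$ is announced. Players $L, L-1,\dots,1$, in that order, each select a subset of their own numbers. The odd-numbered players win if the selected numbers add up to $u$. Otherwise the even-numbered players win. Decide which team has a winning strategy.

With one player this is Subset Sum. With $L$ players it is hard for level $L$ of the hierarchy [5], and with $L$ unrestricted it is PSPACE-complete (see [9]). These facts do not say how long it takes to solve.

There are two classical algorithms for Subset Sum: meet-in-the-middle [11], with time about $2^{n/2}$, and dynamic programming [4], with time $O(nu)$. Both have been beaten. Recent preprints [14, 16] lower the exponent $1/2$, reaching randomized time $O(2^{0.49n})$, and time $\tilde O(n+u)$ is known [6, 7]. The classical algorithms extend to any number of players at no extra cost (Lemma 2). We ask whether the improvements extend as well.

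We give two reductions which indicate that they do not. Theorem 4 turns a formula with $N$ variables and size at most $N^2/\log^5N$ into a two-player game with $2N+o(N)$ numbers. Lowering the exponent $1/2$ for two players would therefore give a $2^{(1-\epsilon)N}$ satisfiability algorithm for such formulas. Theorem 8 turns any circuit into a game with many players in which $n$ and $u$ are about $2^{N/2}$. A subquadratic algorithm for the game would therefore give a $2^{(1-\epsilon)N}$ algorithm for all polynomial-size circuits. The second construction also shows that the game with unary numbers is P-complete, although unary Subset Sum is solvable in logarithmic space [13].

The closest earlier lower bounds are due to Abboud, Bringmann, Hermelin and Shabtay. They excluded time $u^{1-\epsilon}2^{o(n)}$ for Subset Sum [1], and proved a product bound for the conjunction of many separate instances [2]. Their reductions do not determine the exponent in $n$, and we know of no earlier lower bound that matches meet-in-the-middle for one equation in $n$ zero-one variables. Their results also assume the Strong Exponential Time Hypothesis or a quantified strengthening of it. The subexponential algorithms for $k$-SAT announced in 2026 (see [15]) contradict these hypotheses, and we do not use them. Following [3], we start from richer satisfiability problems.

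The size restriction in Theorem 4 makes our first assumption stronger than hardness for formulas of arbitrary polynomial size. To our knowledge it is still unrefuted. For size $N^{1.99}$, the best time we know is of the form $2^{N-N^\delta}$ with a small $\delta>0$ [8]. Lemma 6 shows that a reduction of our kind cannot go beyond size $O(N^2)$.

## 2 Two algorithms for any number of players

Logarithms are to base 2, and $\tilde O$ hides logarithmic factors. Gates may be any Boolean functions of two arguments. The size of a formula is its number of leaves, which are variables or constants. The size of a circuit is its number of inputs and gates.

We identify a selection with a vector of 0-1 variables. The following standard device, also used in [5, Lemma 1], lets us work with several equations at once.

**Lemma 1** *Suppose the players choose $n$ 0-1 variables, and the odd team wins when given linear equations $E_1=\dots=E_m=0$ with integer coefficients all hold. In polynomial time this can be rewritten as a Knapsack Game with the same players and $n$ numbers.*

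Proof: Take an integer $D$ larger than every $|E_i|$ on the cube. If $\sum_i D^{i-1}E_i=0$, the first nonzero $E_i$ would be divisible by $D$, which is impossible. So this one equation is equivalent to the system. A variable with coefficient $-a<0$ may be replaced by its complement, which makes the coefficient $a$ and raises the target by $a$. (If the final target is negative, the even team wins outright.) □

A player may as well decide on his numbers one at a time. Index the numbers in reverse order of play, so that $a_1$ is decided last. Let $W_k$ be the set of totals that the odd team can force from $a_k,\dots,a_1$. Then $W_0=\{0\}$ and

$$W_k=\begin{cases}W_{k-1}\cup(W_{k-1}+a_k)&\text{if the odd team holds }a_k,\\ W_{k-1}\cap(W_{k-1}+a_k)&\text{if the even team holds }a_k.\end{cases}\tag{1}$$

The odd team wins if and only if $u\in W_n$. Conversely, every sequence of steps (1) describes a game, in which consecutive steps of one team belong to one player. If the odd team holds $e$ of the first $k$ numbers, then

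$$|W_k|\le 2^e. \tag{2}$$

**Lemma 2** *The Knapsack Game can be solved within each of the following time bounds: $2^{n/2}$ times a polynomial in the input length, $O(nu)$, and $\tilde O(n+Lu)$.*

Proof: For the first bound, compute and sort $W_{\lfloor n/2\rfloor}$. Then search the game tree of the other $\lceil n/2\rceil$ numbers, and decide each leaf by binary search in this list. For the second, carry out (1) on bit vectors indexed by $0,\dots,u$.

For the third, the set $\Sigma$ of subset sums up to $u$ of one player's $n_j$ numbers can be found in time $\tilde O(n_j+u)$ [6, 7]. An odd player replaces the current set $W$ by $W+\Sigma$. An even player whose numbers total $T$ replaces it by the integers of $[T,u]$ that are not in $([0,u]\setminus W)+\Sigma$. Either update takes one fast convolution. □

## 3 A two-player game as hard as formula satisfiability

In our game, player 2 proposes an assignment and player 1 tries to exhibit a place where it fails. The difficulty is to let player 1 examine any small part of the assignment, and cancel the rest of it, with only $N+o(N)$ variables. The key is that an equation between $t$-bit integers can be made optional at a cost of little more than $t$ variables.

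**Lemma 3** *Let $C_1,\dots,C_K$ be circuits of size at most $q$ whose inputs are among $x_1,\dots,x_N$, where $K,q\le N$. In polynomial time we can construct a system of linear equations in $x$ and*

$$N+K+O\!\left(q\log^3N+\frac{N\log\log N}{\log N}\right)$$

*further 0-1 variables which, for each $x\in\{0,1\}^N$, is solvable if and only if some $C_j(x)=1$.*

Proof: Put $t=\lceil\log N\rceil$. Cut $x$ into $B=\lceil N/t\rceil$ blocks of at most $t$ bits, and let $X_i$ be the integer whose binary digits are block $i$. Let $S_j$ be the set of blocks that contain an input of $C_j$, so that $|S_j|\le q$.

*Registers.* Say that a map $h:\{1,\dots,B\}\to\{0,\dots,4q-1\}$ *serves* a pair $(j,i)$, with $i\in S_j$, if $h(i)\ne h(i')$ for all other $i'\in S_j$. As in [10], take a prime $p$ with $B<p\le 2B$ and consider the maps

$$i\mapsto(\lambda i \bmod p)\bmod 4q,\qquad 1\le\lambda<p.$$

If $i\neq i'$ collide, then $\lambda(i-i')$ is congruent modulo $p$ to a nonzero multiple of $4q$ of absolute value less than $p$. This happens for at most a fraction $1/(2q)$ of the $\lambda$. Each pair $(j,i)$ is therefore served by at least half of the maps, and so some map serves at least half of any set of pairs. There are at most $N^2$ pairs. Choosing greedily, we find maps $h_1,\dots,h_r$ with $r=O(\log N)$ which together serve them all.

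Introduce *registers* $V_{\nu,c}$ for $1\le\nu\le r$ and $0\le c<4q$. Each is an integer made of $t$ new 0-1 variables. Put

$$\ell_i=\sum_{\nu=1}^r V_{\nu,h_\nu(i)},\qquad\text{so that }0\le\ell_i\le r2^t.$$

For each pair $(j,i)$ fix a map $h_\nu$ that serves it, and call $V_{\nu,h_\nu(i)}$ the *$j$-register of block $i$*. It occurs in $\ell_i$ and in no other $\ell_{i'}$ with $i'\in S_j$. Call $V$ *clean for $j$* if every register that is not a $j$-register is zero. In that case $\ell_i$ equals the $j$-register of block $i$, for every $i\in S_j$.

Let $C'_j$ be a circuit on the register bits that checks two things: $V$ is clean for $j$, and $C_j$ outputs 1 when its blocks are read from their $j$-registers. This circuit has size $O(q\log^2N)$.

*Selecting a circuit.* Introduce 0-1 variables $s_1,\dots,s_K$ with $\sum_j s_j=1$. Valiant [18] constructs a circuit of size $O(m\log m)$ that simulates any given circuit of size $m$ once its program bits are set suitably. The construction and the setting take polynomial time. We use such a circuit $U$, of size $O(q\log^3N)$, with the register bits as data. If $\pi_{jk}$ is the $k$th program bit for $C'_j$, we require the $k$th program bit of $U$ to equal $\sum_j\pi_{jk}s_j$.

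Write $U$ with NAND gates. For a gate $g$ with inputs $\alpha,\beta$, impose

$$\alpha+\beta+2g-\gamma=2,$$

where $\gamma$ is a new 0-1 variable. This is solvable exactly when $g$ has the correct value. Finally, require the output of $U$ to be 1. The equations so far say that exactly one $j$ is selected and that $C_j'(V)=1$.

*Optional equations.* Put $\sigma_i=\sum_{j:\,i\in S_j}s_j$ and $t'=t+\lceil\log(r+1)\rceil$. For each block introduce an integer $Z_i$ with $t'$ bits and an integer $Y_i$ with $\lceil\log(t'+1)\rceil$ bits. Writing $\|Z_i\|$ for the sum of the bits of $Z_i$, impose

$$X_i-\ell_i+r2^t(1-\sigma_i)=Z_i,\qquad \|Z_i\|+Y_i=t'(1-\sigma_i).\tag{3}$$

If $\sigma_i=1$, the second equation forces $Z_i=Y_i=0$, and (3) says that $X_i=\ell_i$. If $\sigma_i=0$, the left side of the first equation lies in $[0,2^{t'})$, so (3) is solvable whatever $X_i$ and $V$ may be.

Suppose the whole system has a solution in which $j$ is selected. Then $V$ is clean for $j$, so by (3) the $j$-registers hold the true blocks of $x$. Hence $C_j(x)=1$. Conversely, if $C_j(x)=1$, we select $j$, copy the blocks of $S_j$ into their $j$-registers, and set the other registers to zero. This extends to a solution.

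The equations (3) use $B(t+O(\log\log N))=N+O(N\log\log N/\log N)$ new variables. The remaining equations use $K+O(q\log^3N)$. □

**Theorem 4** *Let $F$ be a formula in $x_1,\dots,x_N$ of size at most $N^2/\log^5N$. In polynomial time we can construct one linear equation $E(x,w,z)=0$ with integer coefficients, where $w$ has $O(N/\log N)$ bits and $z$ has at most $N+O(N\log\log N/\log N)$ bits, such that for every $x\in\{0,1\}^N$*

$$F(x)=0\iff\forall w\ \exists z:\ E(x,w,z)=0.\tag{4}$$

Proof: We may assume $N$ is large. Let $q_0=\lceil N/\log^4N\rceil$. While the formula has more than $2q_0$ leaves, descend from the root, always to the larger child, until a subformula with at most $2q_0$ leaves is reached. It has more than $q_0$ leaves. Replace it by a new variable.

Each step reduces the size by at least $q_0$, so there are at most $N/\log N$ steps. Let $G_1,\dots,G_{K-1}$ be the subformulas removed, let $w_1,\dots,w_{K-1}$ be their variables, and let $G_K$ be what remains. Then $F(x)=1$ if and only if there is a $w$ with $w_j=G_j(x,w)$ for all $j<K$ and $G_K(x,w)=1$.

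For $j<K$ let $C_j$ test whether $w_j\ne G_j$, and let $C_K$ test whether $G_K=0$. Thus $F(x)=0$ if and only if, for every $w$, some $C_j(x,w)=1$. Apply Lemma 3 to the $N+K-1$ variables $(x,w)$, with $q=O(q_0)$. Then combine the equations as in Lemma 1. □

**Corollary 5** *Let $0<\epsilon<1/2$. Suppose the two-player Knapsack Game can be solved in time $2^{(1/2-\epsilon)n}$ times a polynomial in the input length. Then satisfiability of formulas of size at most $N^2/\log^5N$ can be decided in time $2^{(1-2\epsilon)N+o(N)}$. If the algorithm works for any number of players, the same bound holds for such formulas under an arbitrary prefix of quantifiers.*

Proof: Give $x$ and $w$ to player 2, and $z$ to player 1. By (4), player 2 wins if and only if $F$ is satisfiable. By Lemma 1 this is a Knapsack Game with $n=2N+o(N)$.

For a quantified formula, apply Theorem 4 to the negation of $F$. The odd team chooses the existential $x_i$ and the even team the universal ones, in the order of the prefix. Then the even team chooses $w$, and the odd team chooses $z$. The odd team wins if and only if the quantified formula is true. □

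Both parameters in Theorem 4 are nearly best possible, and this needs no assumption. Consider one linear equation in $x$ and further 0-1 variables, which the two teams choose in some order after $x$ is fixed. Say that it *represents* $f$ if the odd team can force equality exactly when $f(x)=1$.

**Lemma 6** *For infinitely many $N$ there is a formula of size $O(N)$ every representation of which gives the odd team at least $N-2\log N-1$ variables. Moreover, if $s\le 2^N$ and every formula of size at most $s$ in $N$ variables has a representation with $O(N)$ variables, then $s=O(N^2)$.*

Proof: Let $N=2^k+k$ and $f(d,i)=d_i$, where $d$ has $2^k$ bits and $i$ is a $k$-bit address. Branching on the address bits gives a formula of size at most $3\cdot2^k$. Suppose a representation gives the odd team $e$ variables. By (2), which also holds for negative coefficients, there is a set $W$ with $|W|\le2^e$ such that

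$$f(d,i)=1\iff a\cdot d+b\cdot i\in W$$

for suitable vectors $a,b$. The values $a\cdot d$ are distinct, because $f(d,\cdot)$ determines $d$. For $d\ne0$, the value $a\cdot d$ lies in one of $2^k$ translates of $W$. Hence $2^{2^k}-1\le2^{k+e}$, and so $e\ge N-2k-1$.

For the second claim, the 0-1 solutions of an equation in $n$ variables are the points of the cube in the affine hull of at most $n+1$ solutions. So there are $2^{O(n^2)}$ solution sets, and only $2^{O(N^2)}$ functions are represented with $O(N)$ variables. On the other hand, fixing $d$ above shows that formulas of size $3\cdot2^k$ compute all $2^{2^k}$ functions of $k$ variables. □

## 4 A game with small numbers as hard as circuit satisfiability

We now use the set $W_k$ as the memory of a parallel computer. Giving the same number $a$ to the odd team and then to the even team in (1) turns $W$ into

$$(W+a)\cup\bigl(W\cap(W+2a)\bigr).$$

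Giving the number 1 to the even team and then to the odd team turns $W$ into

$$(W+1)\cap\bigl(W\cup(W+2)\bigr).$$

Apart from a translation by $a$ or by 1, these are the following operations, known in image processing as a closing and an opening.

> **FILL($a$):** Add the midpoint of every two elements at distance $2a$.
>
> **PRUNE:** Delete every element that has no other element at distance 1.

Both commute with translation. We ignore the translations for now and add them to the target at the end.

Let $C(x,y)$ be a circuit of size $s\ge2$. Its *nodes* are the statements $[\gamma=0]$ and $[\gamma=1]$ for each input or gate $\gamma$, together with two more nodes $\top$ and $\Phi$. The nodes $\top$ and $[x_k=b]$ are called *sources*. A *rule* $(p^-,p^+\to g)$ has two premises and a conclusion. Our rules are

$$(\top,\top\to[y_k=b]),\qquad([\alpha=b],[\beta=b']\to[\gamma=b\circ b']),\qquad([\omega=1],[\omega=1]\to\Phi).$$

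Here $b,b'\in\{0,1\}$, the gate $\gamma=\alpha\circ\beta$ is arbitrary, and $\omega$ is the output. A conclusion is never a source, and it differs from both premises.

Take a symbol $e_v$ for each node and a symbol $f_\rho$ for each rule. The *cells* are the following expressions:

- $e_v$ for each node $v$;
- the *supports* $e_v-1$ for each source $v$, and the supports $e_\Phi-1$ and $e_\Phi-2$;
- for each rule $\rho=(p^-,p^+\to g)$, the *relays* $r_\rho^\pm=e_g\pm f_\rho$;
- for the same rule, the *anchors* $c_\rho^\pm=2r_\rho^\pm-e_{p^\pm}$ and $c_\rho^\pm+1$.

The three pairs

$$\{e_{p^-},c_\rho^-\},\qquad\{e_{p^+},c_\rho^+\},\qquad\{r_\rho^-,r_\rho^+\}\tag{5}$$

have midpoints $r_\rho^-$, $r_\rho^+$ and $e_g$ respectively.

**Lemma 7** *The symbols can be given integer values of magnitude $s^{O(1)}$ so that the cells are distinct and each pair in (5) is the only pair of cells at its distance. Furthermore, two cells are at distance 1 only if their expressions differ by the constant 1.*

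Proof: We first argue with formal expressions. Fix a rule and drop its subscript. Suitably ordered, the pairs in (5) have differences

$$d_-=2f-2e_g+2e_{p^-},\qquad d_+=2f+2e_g-2e_{p^+},\qquad d_0=2f.$$

Suppose two cells have one of these differences. The coefficient of $f$ is $\pm1$ in the two relays, $\pm2$ in the four anchors, and 0 in all other cells. So either the two cells are $r^-$ and $r^+$, whose difference is $d_0\ne d_\pm$, or one is an anchor $c^\pm+\eta$ with $\eta\in\{0,1\}$.

In the latter case, according as the difference is $d_0$, $d_\mp$ or $d_\pm$, the other cell is

$$2e_g-e_{p^\pm}+\eta,\qquad 4e_g-e_{p^\pm}-2e_{p^\mp}+\eta,\qquad\text{or}\qquad e_{p^\pm}+\eta.$$

A cell containing no rule symbol has the form $e_v$, $e_v-1$ or $e_v-2$. Since $g$ differs from both premises, only the third case with $\eta=0$ is possible. This is the intended pair.

It remains to choose values for which no formally nonzero expression $\theta_1-\theta_2-\theta_3+\theta_4$ or $\theta_1-\theta_2-1$ vanishes, the $\theta_i$ being cells. Such an expression has at most 12 symbols. The absolute values of its coefficients, including the constant, total at most 24.

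Number the symbols $1,\dots,\mu$, put $M=25\mu^{12}$, and give symbol $k$ the value $\sum_{d=1}^{12}M^dk^d$. An expression with constant $\lambda_0$ and coefficients $\lambda_k$ takes the value

$$\lambda_0+\sum_{d=1}^{12}M^d\sum_k\lambda_kk^d.$$

If this is zero, then as in Lemma 1 both $\lambda_0$ and all twelve inner sums are zero. By Vandermonde's determinant, every $\lambda_k$ is zero. □

**Theorem 8** *Let $C(x,y)$ be a circuit of size $s$, where $x$ has $N_1$ bits and $y$ has $N_2\le N_1$ bits. In time $2^{N_2}s^{O(1)}$ we can construct a Knapsack Game with*

$$n\le2^{N_2}s^{O(1)},\qquad 2^{N_1}\le u\le2^{N_1}s^{O(1)},$$

*which the odd team wins if and only if $C$ is satisfiable.*

Proof: Fix the values from Lemma 7, and let $P=s^{O(1)}$ be a positive integer bounding the absolute values of the cells. Let $A(x)$ consist of all anchors, the two supports of $\Phi$, and the cells $e_v$ and $e_v-1$ for each source $v$ that is true under $x$. We count $\top$ as true.

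*The computation for one $x$.* To *fire* a rule, apply FILL three times, with half the distances of the pairs (5), in the order listed. Suppose the current set consists of cells, contains all anchors, and contains neither relay of this rule. By Lemma 7, firing adds $r^-$ if $e_{p^-}$ is present, adds $r^+$ if $e_{p^+}$ is present, and adds $e_g$ if both are present. It adds nothing else.

A *round* for $y$ first fires the rules $(\top,\top\to[y_k=b])$ that agree with $y$. It then fires the gate rules in topological order, fires the rule for $\Phi$, and applies PRUNE.

Suppose a round starts from $A(x)$, with or without $e_\Phi$. By induction on the gates, the cell of $[\gamma=b]$ is present just before PRUNE exactly when $\gamma$ has value $b$ on $(x,y)$. Thus $e_\Phi$ is present if and only if it was present at the start or $C(x,y)=1$. PRUNE keeps $A(x)$, whose elements all have neighbours in $A(x)$. It keeps $e_\Phi$, which is next to a support. It removes the relays and the remaining node cells.

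We perform one round for each $y$. Starting from $A(x)$, the result contains $e_\Phi$ if and only if $C(x,y)=1$ for some $y$. The sequence of operations does not depend on $x$.

*All $x$ at once.* Let $Q=5P$, and let $\langle x\rangle$ be the integer with binary digits $x$. For an integer $H$ chosen below, put $J=[H-3P,\ H+Q2^{N_1}]$. Suppose the initial set $W$ satisfies

$$W\cap J=\bigcup_x\bigl(H+Q\langle x\rangle+A(x)\bigr).\tag{6}$$

Each term lies in a window $H+Q\langle x\rangle+[-P,P]$. These windows are more than $2P$ from one another and from the integers outside $J$. Our operations only involve pairs at distance at most $2P$. If both points of such a pair are outside $J$, they are on the same side of it, and their midpoint is outside $J$ too. Hence each window evolves on its own, as described above.

*The initial set.* We obtain (6) from the subset sums of player 1. The device that forces all his choices to come from one list is a variant of the one in [2, Section 2.2].

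Let $\theta_1,\dots,\theta_m$ be the cells that lie in some $A(x)$. The set of $x$ with $\theta_i\in A(x)$ is either the whole cube or the half of it on which one bit is fixed. The corresponding values $\langle x\rangle$ are therefore a constant $\beta_i$ plus the sums of exactly $N_1$ entries from a list $b_{i1},\dots,b_{i,2N_1}$. This list contains the powers of 2 for the free bits and is padded with zeros.

With 0-1 variables $\sigma_i$ and $v_{ik}$, put

$$\Lambda=\sum_i(\theta_i+Q\beta_i)\sigma_i+Q\sum_{i,k}b_{ik}v_{ik},$$

and consider the four equations

$$\sum_i\sigma_i=1,\qquad\sum_{i,k}i^dv_{ik}=N_1\sum_i i^d\sigma_i\quad(d=0,1,2).\tag{7}$$

If $\sigma_{i^*}=1$ in a solution, then $\sum_{i,k}(i-i^*)^2v_{ik}=0$. So (7) says that one list $i^*$ is selected, together with exactly $N_1$ of its entries and no others. On the solutions of (7), $\Lambda$ thus takes exactly the values in $\bigcup_x(Q\langle x\rangle+A(x))$.

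Combine (7), in the order written, into one equation $E=0$ as in Lemma 1. Its coefficients have magnitude $s^{O(1)}$, and its constant term is $-1$. Choose $H=2^{N_1}s^{O(1)}$ larger than $|\Lambda|+Q2^{N_1}+3P$ on the whole cube. Give player 1 the coefficients of the homogeneous linear form

$$\Lambda+H(E+1).$$

This form equals $H+\Lambda$ when $E=0$, and it lies outside $J$ when $E\ne0$. So its set of values satisfies (6). Replacing the negative coefficients by their absolute values translates this set to the right by at most $2^{N_1}s^{O(1)}$.

*The target.* After player 1's numbers, list the numbers for all $2^{N_2}$ rounds. Let $\tau$ be the total translation accumulated up to this point. Since $N_2\le N_1$, we have $0\le\tau\le2^{N_1}s^{O(1)}$. Finally, give the odd team the numbers $Q2^k$ for $0\le k<N_1$, which are the first to be played, and set

$$u=\tau+H+e_\Phi+Q(2^{N_1}-1).$$

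By (1), $u\in W_n$ if and only if some window contains its cell $e_\Phi$ after the last round. This happens exactly when $C$ is satisfiable. Each round uses $O(s)$ numbers, and the stated bounds follow. □

Thus dynamic programming is optimal for the game unless exhaustive search can be improved for general circuits. Even a much smaller saving would have consequences.

**Corollary 9** *Let the number of players be part of the input.*

1. *If the Knapsack Game can be solved in time $O((n+u)^{2-\epsilon})$ for some $0<\epsilon\le1$, then satisfiability of circuits with $N$ inputs and size $s$ can be decided in time $2^{(1-\epsilon/2)N}s^{O(1)}$.*

2. *If it can be solved deterministically in time $O((n+u)^2/g(\log u))$, where $g$ is nondecreasing and grows faster than every polynomial, then NEXP does not have polynomial-size circuits.*

3. *With the numbers written in unary, the game is P-complete under logarithmic-space reductions.*

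Proof: Apply Theorem 8 with $N_1=\lceil N/2\rceil$ and $N_2=\lfloor N/2\rfloor$. Then $n+u\le2^{N/2}s^{O(1)}$, which gives the first part.

In the second part, $\log u\ge N/2$, so satisfiability is decided in time $(2^N/g(N/2)+2^{N/2})s^{O(1)}$. Williams [19] shows that a deterministic algorithm which saves a superpolynomial factor over $2^N$, on circuits of every polynomial size, implies that NEXP does not have polynomial-size circuits.

For the third part, Lemma 2 gives membership in P. To evaluate a circuit on a given input $y$, with its gates listed in topological order, use the construction of Theorem 8 with $N_1=0$ and only the round for $y$. All numbers then have magnitude $s^{O(1)}$ and are given by explicit formulas, so they can be written in logarithmic space. The odd team wins if and only if the circuit outputs 1. □
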